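# How Many Forward Passes Does LogME Need? A Sharp $n/\log\log n$ Threshold for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

LogME ranks pre-trained models by the maximum evidence of $n$ target labels given each model's features. Most of its cost lies in the $n$ forward passes that extract the features, and this cost has been regarded as a lower bound for ranking. We determine the true lower bound for Gaussian features. We allow a fixed number of classes or one regression target, any shared covariance, any dimension up to $n/2$, and a signal-to-noise ratio of at most $B$. Let $\Delta=\frac12\log(1+B)$. As $n\to\infty$, the best worst-case error with which $an/\log\log n$ forward passes can estimate LogME is exactly $\frac12\max\{\Delta-a,0\}$. Full feature extraction can therefore be avoided, but the saving is only of order $\log\log n$. Model selection obeys the same law. To select a model whose LogME is within $\varepsilon<\Delta$ of the best among $M$ models, the required multiple of $n/\log\log n$ lies between $(M-1)(\Delta-\varepsilon)$ and $M(\Delta-\varepsilon)$. The lower bounds hold for adaptive randomized algorithms that know every label.

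## 1 Introduction

Model hubs offer far more pre-trained models (PTMs) than a practitioner can fine-tune. LogME (You et al., 2021, 2022) ranks them without fine-tuning. It extracts features from the target data, fits a Bayesian linear model, and reports the logarithm of the maximum evidence per example.

You et al. (2022) made evidence maximization so fast that feature extraction dominates the running time. In their language experiment, extraction takes 1130 of 1136 seconds. Their Section 6.5 treats the cost of extraction as the lower bound for ranking PTMs and concludes that LogME nearly attains it.

This bound presumes that every example must pass through every model. An algorithm could instead inspect a few examples and infer the score of the whole dataset. Any substantial further speedup has to reduce the cost of extraction, so we ask: *how many forward passes are really needed?*

We answer this question asymptotically for Gaussian features with a shared covariance, dimension $D\le n/2$, a fixed number of label columns, and signal-to-noise ratio at most $B$. The spectrum of the covariance is unrestricted. Write $\Delta=\frac12\log(1+B)$. The contributions are as follows.

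1. **A lower bound.** With $an/\log\log n$ forward passes, no algorithm can reliably estimate LogME to an error below $\frac12(\Delta-a)$. The proof constructs two random PTMs whose observed features have explicit and nearly equal densities, but whose scores are far apart.
2. **A matching algorithm.** An explicit estimator attains every error above $\frac12\max\{\Delta-a,0\}$. Both the order and the constant of the lower bound are thus sharp.
3. **Bounds for model hubs.** For selecting a nearly best PTM among $M$, the upper and lower bounds on the total number of forward passes differ by the factor $M/(M-1)$.

The double logarithm has a simple origin. Evidence rewards a good fit, by at most $\Delta$ per example, and charges a log-determinant penalty. With $m$ examples we can examine the covariance down to the scale at which it has about $m$ effective dimensions. Extrapolation extends this range by a factor $(\log n)^{2+o(1)}$ and no further. To use a signal hidden beyond that range, the evidence must pay about
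$$\frac{m}{2n}\log\big((\log n)^2\big)=\frac{m\log\log n}{n}.$$
Hidden signals stop mattering when this price reaches $\Delta$.

Section 2 reviews related work, Section 3 states the problem and the main theorems, Section 4 develops the algorithm, Section 5 presents the hard instances, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Assessing the transferability of pre-trained models

NCE (Tran et al., 2019) and LEEP (Nguyen et al., 2020) score a PTM through its predictions. LogME scores its features through the evidence framework of MacKay (1992). Claßen et al. (2026) study empirically how rankings by transferability metrics change when the target data are subsampled. For Gaussian processes, Bartels et al. (2023) stop the evaluation of the evidence early, using data-dependent bounds at given hyper-parameters. We know of no earlier minimax analysis of the number of examples needed to recover the maximized evidence.

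### 2.2 Estimating learnability from few examples

The closest theory concerns the variance explained by the best linear predictor. Dicker (2014) treated known covariance, and Verzelen and Gassiat (2018) showed that unknown covariance makes the problem much harder. Kong and Valiant (2018) gave estimators that use a sublinear number of samples in $D$, together with lower bounds, when the norms of the covariance and the regression vector are bounded. They also showed that $\Omega(D)$ samples are necessary without such bounds.

Neither result settles the cost of LogME. The upper bounds need spectral information that we do not assume. The $\Omega(D)$ lower bound does not transfer, because evidence discounts signal in directions of very small variance. Indeed, our algorithm uses $o(D)$ examples when $D=n/2$.

We borrow two ideas from this literature: hiding the signal in directions of small variance, and extrapolating with Chebyshev polynomials (see also Wu and Yang, 2019). Lower bounds from two nearly indistinguishable priors are classical (Lepski et al., 1999; Cai and Low, 2011). The sharp constant requires such priors when the number of observed rows is arbitrarily close to the dimension in ratio. We obtain them by making the mixture densities exactly computable.

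### 2.3 Deterministic equivalents

Resolvents and log-determinants of sample covariance matrices have well-known deterministic approximations (Hachem et al., 2007), including versions free of the ambient dimension (Cheng and Montanari, 2024). Jacot et al. (2020) estimate the effective ridge from the trace of a resolvent, as our algorithm does. Lemma 3 below belongs to this family. We prove it in full because we need it uniformly over covariances and scales.

## 3 Ranking Pre-Trained Models with Few Forward Passes

### 3.1 How to measure the cost of ranking?

**Labels.** The label matrix $Y\in\mathbb R^{n\times C}$ has nonzero columns $Y_c$ with disjoint supports. This covers one-hot classification with arbitrary class sizes and, for $C=1$, any nonzero regression target. Let $\bar Y$ be $Y$ with its columns scaled to unit length.

**Features.** The class $\mathcal G(B)$ consists of the PTMs whose feature matrix is
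$$F=\sqrt n\,\bar YU^T+G\Gamma^{1/2}\in\mathbb R^{n\times D},\qquad D\le n/2,\quad \Gamma\succ0,\quad U^T\Gamma^{-1}U\preceq BI_C. \tag{1}$$
Here $G$ has independent standard normal entries, and $U\in\mathbb R^{D\times C}$ and $\Gamma$ are unknown. For classification, (1) says that the $n_c$ examples of class $c$ have features $\mathcal N(\mu_c,\Gamma)$, with $\sum_c\frac{n_c}{n}\mu_c\mu_c^T\preceq B\Gamma$. For regression, it is the form taken by centered jointly Gaussian data after conditioning on the labels.

**Score.** LogME models each column as $Y_c\sim\mathcal N(0,\beta^{-1}I+\alpha^{-1}FF^T)$. It takes the supremum of the log-density over $\alpha,\beta>0$, divides by $n$, and averages over columns. Setting $t=\alpha/\beta$ and maximizing over $\beta$ gives
$$\mathrm{LogME}=L_0+\frac1C\sum_{c=1}^C\sup_{t>0}\Big\{-\frac12\log \bar Y_c^T\Big(I+\frac{FF^T}{t}\Big)^{-1}\bar Y_c-\frac1{2n}\log\det\Big(I+\frac{FF^T}t\Big)\Big\}, \tag{2}$$
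where $L_0=-\frac1{2C}\sum_c\log(2\pi e\|Y_c\|^2/n)$ depends only on the labels.

**Cost.** An algorithm knows $Y$, $D$ and $B$. One *forward pass* reveals one chosen row of $F$. The choices may be adaptive and randomized, and all other computation is free. The target is the LogME of the entire realized matrix $F$.

Throughout, $n\to\infty$ with $B>0$ and $C$ fixed. We write $\Delta=\frac12\log(1+B)$ and $x_+=\max\{x,0\}$. Every statement holds for every sequence of label matrices of the above form.

### 3.2 Main results

**Theorem 1 (estimation).** *Fix $a>0$ and let $m=\lfloor an/\log\log n\rfloor$.*

1. *If $\varepsilon>\frac12(\Delta-a)_+$, some algorithm with at most $m$ forward passes estimates LogME within $\varepsilon$ with probability $1-o(1)$, uniformly over $\mathcal G(B)$.*
2. *If $0<\varepsilon<\frac12(\Delta-a)$, every algorithm with at most $m$ forward passes errs by more than $\varepsilon$ with probability at least $\frac12-o(1)$ on some PTM in $\mathcal G(B)$.*

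In particular, $\Delta n/\log\log n$ is the threshold for arbitrarily accurate estimation.

Choosing a good model could be easier than estimating scores. The next theorem shows that it has the same order of cost. Call a PTM in a hub *$\varepsilon$-best* if its LogME is within $\varepsilon$ of the largest one.

**Theorem 2 (selection).** *Fix $M\ge2$ and $0<\varepsilon<\Delta$, and consider hubs of $M$ PTMs from $\mathcal G(B)$.*

1. *If $a>\Delta-\varepsilon$, then $an/\log\log n$ forward passes per PTM suffice to select an $\varepsilon$-best PTM with probability $1-o(1)$, uniformly over hubs.*
2. *Fix $b>0$. Suppose an algorithm makes at most $bn/\log\log n$ forward passes in total, divided among the PTMs in any adaptive way. On some hub, it selects an $\varepsilon$-best PTM with probability at most*
$$\frac{1+\lfloor b/(\Delta-\varepsilon)\rfloor}{M}+o(1).$$

Success with probability tending to one thus requires $b\ge(M-1)(\Delta-\varepsilon)$, and every $b>M(\Delta-\varepsilon)$ is enough.

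**Some distributional assumption is needed for a saving.** Take $C=D=1$, all labels equal to $1$, and features drawn from $\mathcal N(1,1)$. Proposition 4 below gives $\mathrm{LogME}-L_0\to\frac12\log2$. Now replace the feature of one random example by $n$. The squared cosine between $F$ and $Y$ becomes $O(1/n)$ with high probability, so $\mathrm{LogME}-L_0\to0$ by (2). An algorithm with $o(n)$ forward passes meets the altered example with probability $o(1)$.

## 4 Theoretical Analyses of LogME on a Subsample

### 4.1 A population formula for LogME

Let $\lambda_i$ be the eigenvalues of $\Gamma$. For $s>0$ define
$$d(s)=\sum_i\frac{\lambda_i}{\lambda_i+s},\qquad J(s)=\sum_i\log\Big(1+\frac{\lambda_i}s\Big),\qquad H(s)=U^T(\Gamma+sI)^{-1}U.$$
These are the effective dimension, the log-determinant, and the usable signal at scale $s$.

Take a set $S$ of rows on which no label column vanishes. The restricted label columns are orthogonal. A rotation of $\mathbb R^S$ that depends only on $Y$ therefore turns the rows of $F$ in $S$ into the rows of $A^T$ and $X$, where
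$$A=U\rho+\Gamma^{1/2}G_0\in\mathbb R^{D\times C},\qquad X=G_1\Gamma^{1/2}\in\mathbb R^{N\times D}. \tag{3}$$
Here $N=|S|-C$, the matrices $G_0,G_1$ are independent and standard Gaussian, and $\rho$ is diagonal with $\rho_c^2=n\sum_{i\in S}\bar Y_{ic}^2$. We call any pair of the form (3) a *canonical sample*. From it we can compute
$$\hat d(t)=\operatorname{tr}X^TX(tI+X^TX)^{-1},\quad \ell(t)=\log\det(I+X^TX/t),\quad Q(t)=A^T(tI+X^TX)^{-1}A.$$

**Lemma 3 (what a subsample reveals).** *Fix $\eta\in(0,\frac12)$ and suppose $\rho_c^2\ge N$ for all $c$. With probability $1-O(N^{-1/4})$, the following hold simultaneously for all $s$ with $d(s)\le(1-\eta)N$, where $\nu=N-d(s)$ and $t=s\nu$:*
$$\begin{aligned}
\hat d(t)&=d(s)+O(N^{3/4}),\\
\rho^{-1}\big(\nu Q(t)-d(s)I\big)\rho^{-1}&=H(s)+O(N^{-1/4}),\\
\ell(t)&=J(s)-d(s)+N\log(N/\nu)+O\big(N^{-1/4}(N+J(s))\big).
\end{aligned}$$
*The constants depend only on $\eta$, $B$ and $C$. The dimension $D$ may exceed $N$.*

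The proof is in Appendix B. Applying the lemma to all $n$ rows expresses LogME through
$$\Phi_c(s)=-\frac12\log\big[(I+H(s))^{-1}\big]_{cc}-\frac{J(s)-d(s)}{2n}. \tag{4}$$

**Proposition 4 (population formula).** *Uniformly over $\mathcal G(B)$, with probability $1-O(n^{-1/4})$,*
$$\mathrm{LogME}=L_0+\frac1C\sum_c\sup_{s>0}\Phi_c(s)+O(n^{-1/4}).$$

The proof is in Appendix C. The first term in (4) is a reward in $[0,\Delta]$. The subtracted term is a nonnegative penalty. Both vanish as $s\to\infty$.

### 4.2 Extrapolating below the visible scale

Lemma 3 stops where the effective dimension approaches the size of the subsample. Both $d$ and $H$ are nonnegative combinations of the functions $s\mapsto\lambda/(\lambda+s)$, so the next lemma continues them to smaller scales.

**Lemma 5 (extrapolation).** *For $k\ge2$ and $0<z\le\frac12$, there are explicit weights $w_1(z),\dots,w_k(z)$ with $|w_j(z)|\le8(6k^3)^k$ such that, for all $\lambda\ge0$,*
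$$\Big|\frac{\lambda}{\lambda+z}-\sum_{j=1}^kw_j(z)\frac{\lambda}{\lambda+1+j/k^2}\Big|\le\frac{15}{z}e^{-k\sqrt z}\frac{\lambda}{\lambda+1}.$$

The proof and the weights are in Appendix D. If $k$ is a little smaller than $\log n$, the weights amplify the sampling error by only $n^{o(1)}$. The bias stays small until $z$ is nearly $k^{-2}$. This leads to the following algorithm.

---

**Algorithm 1** LogME from a subsample

**Input:** labels $Y$, bound $B$, budget $m=\lfloor an/\log\log n\rfloor$, and $\eta\in(0,\frac1{10})$.

**Output:** an interval $[L^-,L^+]$.

1. Partition the rows into groups of sizes $n_1,\dots,n_C$, with $Y_c$ supported in group $c$. From group $c$, extract the $\lceil(m-C)n_c/n\rceil$ rows with largest $|Y_{ic}|$. Form the canonical sample.
2. For each $t>0$ with $\hat d(t)\le(1-2\eta)N$, put $s=t/(N-\hat d(t))$ and define
$$\tilde d(s)=\hat d,\qquad \tilde H(s)=\rho^{-1}\big((N-\hat d)Q-\hat dI\big)\rho^{-1},\qquad \tilde J(s)=\ell+\hat d+N\log(1-\hat d/N).$$
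Let $s_*$ be the infimum of these values of $s$.
3. Put $k=\lceil(\log n)^{1-\eta}\rceil$ and $\kappa=(\log n)^{2-3\eta}$. If $s_*>0$, then for $s_*/\kappa\le s<s_*$ set
$$\tilde d(s)=\sum_{j=1}^kw_j\Big(\frac{s}{2s_*}\Big)\,\tilde d\big(2s_*(1+j/k^2)\big),\qquad \tilde J(s)=\tilde J(s_*)+\int_s^{s_*}\tilde d(x)\frac{dx}x.$$
Extend $\tilde H$ by the same rule as $\tilde d$.
4. Clip the eigenvalues of $\tilde H(s)$ to $[0,B]$. Form $\tilde\Phi_c$ from $\tilde d,\tilde H,\tilde J$ as in (4), and let $\tilde\Phi_c^*=\sup_{s>s_*/\kappa}\tilde\Phi_c(s)$.
5. Return
$$L^-=L_0+\frac1C\sum_c\tilde\Phi^*_c,\qquad L^+=L_0+\frac1C\sum_c\max\{\tilde\Phi_c^*,\ \Delta-(1-5\eta)a\}.$$

---

**Proposition 6 (validity of the interval).** *Algorithm 1 makes at most $m$ forward passes, and $L^+-L^-\le(\Delta-(1-5\eta)a)_+$. Uniformly over $\mathcal G(B)$, with probability $1-o(1)$,*
$$L^--o(1)\le\mathrm{LogME}\le L^++o(1).$$

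The proof is in Appendix E. The algorithm never estimates the signal below $s_*/\kappa$. It only uses the fact that the penalty there is at least $(1-5\eta)a$.

## 5 Pre-Trained Models That Cannot Be Told Apart

The uncertainty left by Algorithm 1 is unavoidable.

**Proposition 7 (a hard pair).** *Fix $a,\eta>0$. Let $m=\lfloor an/\log\log n\rfloor$ and $D=\lceil(1+\eta)m\rceil$. For large $n$ there are priors $\pi_0,\pi_1$ on the $D$-dimensional PTMs in $\mathcal G(B)$ with the following properties.*

1. *Uniformly over algorithms with at most $m$ forward passes, the laws of the transcript under $\pi_0$ and $\pi_1$ have total variation distance $o(1)$.*
2. *With probability $1-o(1)$, we have $\mathrm{LogME}=L_0+o(1)$ under $\pi_0$, and $\mathrm{LogME}\ge L_0+\Delta-(1+\eta)a-o(1)$ under $\pi_1$.*

The proof is in Appendix F. Under both priors, $\Gamma$ equals the identity outside a random subspace of dimension $O(\log n)$, and the signal lies in that subspace. We choose each prior to cancel the terms of the likelihood that are not quadratic in the vectors spanning the subspace. Those vectors can then be integrated out exactly.

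After this integration, the two densities differ only through a rational function of the observed Gram matrix. We choose two rational functions that agree within $O(n^{-2})$ on its spectrum but differ by almost $B$ at zero. The value at zero is, up to $o(1)$, the signal-to-noise ratio.

## 6 Conclusions

For the Gaussian class (1), estimating LogME to a small constant error, or selecting a PTM by it, takes order $n/\log\log n$ forward passes per model. For estimation we found the exact trade-off between budget and error. The feature-extraction bound of You et al. (2022) can thus be beaten, but in the worst case only by a factor of order $\log\log n$.

The results are asymptotic. Algorithm 1 serves to show that the lower bound is sharp, and we make no claim about its numerical behavior at practical sizes. The results also concern the LogME score itself, and say nothing about its correlation with fine-tuned accuracy. The lower bounds hold for every class of features that contains $\mathcal G(B)$. Extending the upper bounds to class-dependent covariances, a growing number of classes, or $D\ge n$ remains open.

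## Appendix A. Notation and Standard Facts

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\sigma_{\min}$ denote the operator norm, the Frobenius norm and the smallest singular value. Standard basis vectors are written $e_i$. Implied constants may depend on $B,C,a,\eta$, and never on $D,\Gamma,U,Y$ or $s$. We take $n$ and $N$ sufficiently large. Auxiliary symbols are local to each appendix.

We use Gaussian integration by parts and the Gaussian Poincaré inequality $\operatorname{Var}f(G)\le\mathbb E\|\nabla f(G)\|_F^2$. We also use the following facts about a standard Gaussian $N\times k$ matrix $G$.

**(G1)** For fixed $T$, $\mathbb E\|GT\|\le\sqrt N\|T\|+\|T\|_F$, and $\|GT\|$ exceeds its mean by more than $\tau\|T\|$ with probability at most $e^{-\tau^2/2}$ (Halko et al., 2011, Propositions 10.1 and 10.3).

**(G2)** If $k\le N$ and $\tau>0$, then $\Pr\{\sigma_{\min}(G)\le\sqrt N-\sqrt k-\tau\}\le e^{-\tau^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

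**(G3)** If $2\le k\le N-4$ and $\tau\ge1$, then $\Pr\{\sigma_{\min}(G)^{-1}\ge\tau e\sqrt N/(N-k+1)\}\le\tau^{-(N-k+1)}$ (Halko et al., 2011, Proposition 10.4).

In particular, if $k\le(1-\eta/2)N$, then $\mathbb E\,\sigma_{\min}(G)^{-p}=O(N^{-p/2})$ for each fixed $p>0$. The case $k=1$ follows by adding a column.

## Appendix B. Proof of Lemma 3

Work in an eigenbasis of $\Gamma$. Fix an admissible $s$, write $d=d(s)$, and put
$$P=\Gamma(\Gamma+sI)^{-1}=\operatorname{diag}(p_i),\qquad Z=G_1P^{1/2},\qquad R=\big(\nu(I-P)+Z^TZ\big)^{-1}.$$
Then $\operatorname{tr}P=d$, $\nu\ge\eta N$, $\hat d=\operatorname{tr}Z^TZR$, and
$$(tI+X^TX)^{-1}=(\Gamma+sI)^{-1/2}R(\Gamma+sI)^{-1/2}.$$

**Step 1: the size of $R$.** At most $(1-\eta/2)N$ coordinates have $p_i\ge1-\eta/2$. Split a vector as $x=(x_1,x_2)$ into these coordinates and the rest, and let $\sigma$ be the smallest singular value of the first block of columns of $Z$. With $q=x^TR^{-1}x$,
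$$\|x_2\|^2\le\frac{2q}{\eta^2N},\qquad \sigma\|x_1\|\le\sqrt q+\|Z\|\|x_2\|.$$
Hence $\|R\|=O\big(N^{-1}+\sigma^{-2}(1+\|Z\|^2/N)\big)$, where the second term is absent if the first block is empty. Facts (G1) and (G3) and the Cauchy–Schwarz inequality give
$$\mathbb E\|R\|^4=O(N^{-4}). \tag{5}$$

**Step 2: variances.** With respect to $G_1$, the gradients of $x^TRx$, $\hat d$ and $\ell$ are
$$-2ZRxx^TRP^{1/2},\qquad 2ZR\,\nu(I-P)RP^{1/2},\qquad 2ZRP^{1/2}.$$
We have $\|ZR^{1/2}\|\le1$ and $\|R^{1/2}\nu(I-P)R^{1/2}\|\le1$. So the first gradient has Frobenius norm at most $2\|R\|^{3/2}\|x\|^2$. The other two have rank at most $N$ and operator norm at most $2\|R\|^{1/2}$. By (5) and the Poincaré inequality,
$$\operatorname{Var}(x^TRx)=O(N^{-3}\|x\|^4),\qquad \operatorname{Var}\hat d=O(1),\qquad \operatorname{Var}\ell=O(1). \tag{6}$$

**Step 3: means.** Integration by parts gives
$$\mathbb E[Z^TZR]=P\,\mathbb E\big[(N-\hat d)R-RZ^TZR\big].$$
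Put $\bar\nu=N-\mathbb E\hat d>0$. The matrix $\mathbb ER$ is diagonal, by symmetry under sign changes of the columns of $Z$. Substituting $Z^TZR=I-\nu(I-P)R$ on the left yields
$$(\mathbb ER)_{ii}=\frac{1+p_i\delta_i}{\nu(1-p_i)+\bar\nu p_i},\qquad \delta_i=\mathbb E\big[(\hat d-\mathbb E\hat d)R+RZ^TZR\big]_{ii}=O(1/N),$$
where the last bound uses (5) and (6). Consequently
$$\mathbb E\hat d=\sum_i\big(1-\nu(1-p_i)(\mathbb ER)_{ii}\big)=\varphi(\bar\nu)+O(d/N),\qquad \varphi(v)=\sum_i\frac{vp_i}{\nu(1-p_i)+vp_i}.$$
Since $\varphi(\nu)=d=N-\nu$, this reads $(\nu-\bar\nu)+(\varphi(\nu)-\varphi(\bar\nu))=O(d/N)$. The function $\varphi$ is increasing, so the two differences have the same sign. Thus
$$\mathbb E\hat d=d\,(1+O(1/N)),\qquad \|\nu\,\mathbb ER-I\|=O(1/N). \tag{7}$$

Let $\bar\ell=J-d+N\log(N/\nu)$. The map $s\mapsto t=s\nu$ is increasing. Direct differentiation shows that the derivatives of $\bar\ell$ and $\ell$ with respect to $\log t$ are $-d$ and $-\hat d$. Both functions vanish at infinity. Integrating (7) therefore gives $\mathbb E\ell=\bar\ell\,(1+O(1/N))$.

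**Step 4: the signal.** For a unit vector $w\in\mathbb R^C$, put $x=(\Gamma+sI)^{-1/2}A\rho^{-1}w$. This Gaussian vector is independent of $R$. Its mean has squared norm $w^THw\le B$, and its covariance is $\|\rho^{-1}w\|^2P\preceq P/N$. Hence
$$\mathbb E\|x\|^2=w^T(H+d\rho^{-2})w,\qquad \operatorname{Var}\|x\|^2=O(1/N),\qquad \mathbb E\|x\|^4=O(1).$$
Since $w^T\rho^{-1}Q\rho^{-1}w=x^TRx$, equations (6) and (7) imply
$$\mathbb E\Big(Nw^T\rho^{-1}Q\rho^{-1}w-\frac N\nu w^T(H+d\rho^{-2})w\Big)^2=O(1/N). \tag{8}$$

**Step 5: uniformity in $s$.** First consider $s\ge s_0$ for an admissible $s_0$. Both terms inside the square in (8) are nonnegative and nonincreasing in $s$. The deterministic one is continuous and bounded, and it vanishes at infinity. Choose a grid of $O(N^{1/4})$ points, including $s_0$, between which it changes by at most $N^{-1/4}$.

By Chebyshev's inequality and a union bound, all errors on the grid are at most $N^{-1/4}$, except with probability $O(N^{-1/4})$. Monotonicity extends the bound to all $s\ge s_0$. Polarization, with $O(C^2)$ choices of $w$, proves the claim about $Q$. The same argument applies to $\hat d/N$.

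For $\ell$, use the grid consisting of $s_0$ and the points where $N+\bar\ell=N(1+N^{-1/4})^j$. The probability that $|\ell-\mathbb E\ell|$ exceeds $N^{-1/4}(N+\bar\ell)$ at some grid point is
$$O\Big(N^{-3/2}\sum_{j\ge0}(1+N^{-1/4})^{-2j}\Big)=O(N^{-5/4}).$$
Monotonicity and $\bar\ell=O(N+J)$ give the last claim. No constant depends on $s_0$, so we may let $s_0$ decrease to the infimum of the admissible range. ∎

## Appendix C. Proof of Proposition 4

**Stability of the supremum.** Suppose that $|\Psi-\Phi_c|\le\delta(1+J/n)$ on an interval that is unbounded above, with $\delta\le\frac14$. We claim that on this interval
$$|\sup\Psi-\sup\Phi_c|\le(4\Delta+5)\delta. \tag{9}$$
Letting $s\to\infty$ shows that both suprema are at least $-\frac14$. Since $d\le D\le n/2$, both functions are at most $\Delta+\frac12-J/(4n)$. Points with $J/n\ge4\Delta+4$ can therefore be ignored, and (9) follows.

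**The formula.** Form the canonical sample of all rows, so that $N=n-C$ and $\rho=\sqrt nI$. By the Schur complement formula, the expression in braces in (2) equals
$$-\frac12\log\big[(I+Q(t))^{-1}\big]_{cc}-\frac{\ell(t)+\log\det(I+Q(t))}{2n}. \tag{10}$$
Apply Lemma 3 with $\eta=\frac13$. Every $s>0$ is admissible, and $s\mapsto t$ is a bijection of $(0,\infty)$. The lemma gives
$$I+Q(t)=\frac N\nu\big(I+H(s)\big)+O(n^{-1/4}),$$
where $1\le N/\nu\le3$ and $I\preceq I+H\preceq(1+B)I$. In (10), the first term contributes $\frac12\log(N/\nu)$ and $\ell$ contributes $-\frac N{2n}\log(N/\nu)$. These cancel up to $O(1/n)$, and $\log\det(I+Q)=O(1)$. So (10) equals $\Phi_c(s)+O(n^{-1/4}(1+J(s)/n))$, and (9) finishes the proof. ∎

## Appendix D. Proof of Lemma 5

Put $x=1-z$ and $x_j=-j/k^2$. Let $\Pi(q)=\prod_{j=1}^k(1-x_jq)$ and $T(q)=T_k(2q-1)$, where $T_k$ is the Chebyshev polynomial. The rational function on the left below has simple poles and vanishes at infinity, so
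$$\frac{T(q)\,\Pi(1/x)}{T(1/x)\,\Pi(q)\,(1-xq)}=\frac1{1-xq}-\sum_{j=1}^k\frac{w_j(z)}{1-x_jq}, \tag{11}$$
with
$$w_j(z)=-\frac{T(1/x_j)\,\Pi(1/x)}{T(1/x)\,(1-x/x_j)\prod_{i\ne j}(1-i/j)}.$$

For $q\in[0,1]$ we have $|T(q)|\le1$, $\Pi(q)\ge1$ and $1-xq\ge z$. Since $x\ge\frac12$, we also have $\Pi(1/x)\le e^2$. Moreover,
$$T(1/x)\ge T_k(1+2z)\ge\tfrac12(1+2\sqrt z)^k\ge\tfrac12e^{k\sqrt z}.$$
Hence (11) is at most $15z^{-1}e^{-k\sqrt z}$ in absolute value. Substitute $q=1/(1+\lambda)$ and multiply by $\lambda/(1+\lambda)$ to obtain the approximation.

Finally, $|T(1/x_j)|\le(6k^2)^k$, $T(1/x)\ge1$, $1-x/x_j\ge1$, and $|1-i/j|\ge1/k$ for $i\neq j$. These give the bound on the weights. ∎

## Appendix E. Proof of Proposition 6

Step 1 of the algorithm extracts between $m-C$ and $m$ rows. It keeps at least a fraction $(m-C)/n$ of each $\|Y_c\|^2$. Thus $m-2C\le N\le m-C\le\rho_c^2$, and Lemma 3 applies. Also $\tilde\Phi_c(s)\to0$ as $s\to\infty$, so $\tilde\Phi_c^*\ge0$, which bounds the length of the interval. From now on we work on the event of Lemma 3.

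**Visible scales.** Every $t$ used in Step 2 is covered by Lemma 3. Indeed, if the lemma's range of $t$ has a positive left endpoint, then $d=(1-\eta)N$ there. Hence $\hat d>(1-2\eta)N$ at that endpoint and below it.

The map $t\mapsto t/(N-\hat d(t))=1/\operatorname{tr}(tI+XX^T)^{-1}$ is continuous, increasing and unbounded. Step 2 therefore defines the estimates at every positive $s\ge s_*$. If $s_*>0$, then $\tilde d(s_*)=(1-2\eta)N$.

The scale that the algorithm assigns to $t$ differs from the scale in Lemma 3 by a factor $1+O(N^{-1/4})$. We have $|sd'(s)|\le d(s)$, $|sJ'(s)|=d(s)$ and $\|sH'(s)\|\le B$. Lemma 3 also gives $\|\rho^{-1}Q\rho^{-1}\|=O(1/N)$. It follows that for $s\ge s_*$,
$$|\tilde d-d|=O(N^{3/4}),\qquad\|\tilde H-H\|=O(N^{-1/4}),\qquad|\tilde J-J|=O\big(N^{-1/4}(N+J)\big). \tag{12}$$

**Extrapolated scales.** Suppose $s_*>0$. We can write $H(s)=\sum_i\frac{\lambda_i}{\lambda_i+s}H_i$ with $H_i\succeq0$ and $\sum_iH_i\preceq BI$. Apply Lemma 5 with $\lambda=\lambda_i/(2s_*)$ and $z=s/(2s_*)\ge1/(2\kappa)$. Since $d(2s_*)\le N$, the errors in $H$ and $d/N$ on $[s_*/\kappa,s_*)$ are
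$$O\big(\kappa e^{-k/\sqrt{2\kappa}}\big)+O\big(k(6k^3)^kN^{-1/4}\big)=O(1/\log n).$$
Here we used $k/\sqrt\kappa\ge(\log n)^{\eta/2}$ and $k\log k=o(\log n)$. The integral defining $\tilde J$ adds an error $O(N\log\kappa/\log n)=o(n)$.

Clipping is a Frobenius projection onto a convex set containing $H(s)$, so it does not increase the Frobenius error. Hence $|\tilde\Phi_c-\Phi_c|\le o(1)(1+J/n)$ for all $s>s_*/\kappa$. By (9),
$$\tilde\Phi_c^*=\sup_{s>s_*/\kappa}\Phi_c(s)+o(1). \tag{13}$$
When $s_*=0$, equation (13) follows from (12) alone and there are no further scales.

**Hidden scales.** Suppose $s_*>0$. By (12), $d(s_*)=(1-2\eta+o(1))N$. Eigenvalues below $s_*\kappa^{-\eta}$ contribute at most $D\kappa^{-\eta}=o(N)$ to this sum. So at least $(1-2\eta-o(1))N$ eigenvalues are at least $s_*\kappa^{-\eta}$.

For $s\le s_*/\kappa$, each of these contributes at least $(1-\eta)\log\kappa-1$ to $J(s)-d(s)$. The other contributions are nonnegative. Therefore
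$$\frac{J(s)-d(s)}{2n}\ge(1-2\eta)(1-\eta)\big(1-\tfrac32\eta\big)a-o(1)\ge(1-5\eta)a.$$
Thus $\Phi_c(s)\le\Delta-(1-5\eta)a$ for $s\le s_*/\kappa$. Combine this with (13) and Proposition 4. ∎

## Appendix F. Proof of Proposition 7

**Step 1: reduction to a canonical sample.** Give the algorithm $A=F^T\bar Y$ for free. Maintain an orthonormal family in $\mathbb R^n$, initially the columns of $\bar Y$. When row $i$ is requested and $e_i$ is outside the current span, add its normalized orthogonal component $u$ and reveal $F^Tu$. The requested row is then a known linear combination of the revealed vectors.

The vector $u$ is determined by the past and is orthogonal to $\bar Y$ and to all earlier directions. Given the past and $(U,\Gamma)$, the vector $F^Tu=\Gamma^{1/2}G^Tu$ therefore has law $\mathcal N(0,\Gamma)$. So the transcript can be simulated, without knowing $(U,\Gamma)$, from a canonical sample with $N=m$ and $\rho=\sqrt nI$. Stack $A^T$ and $X$ into $Z\in\mathbb R^{(m+C)\times D}$. For part 1 it suffices to compare the two laws of $Z$.

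**Step 2: two rational functions.** Put
$$x_0=\tfrac12\big(1-(1+\eta)^{-1/2}\big)^2,\qquad k=\lceil3\log n\rceil,\qquad\theta=1/\log\log n.$$
Let $\xi_0=\theta x_0/k^2$ and $\xi_j=j^2x_0/k^2$ for $1\le j\le k$. Expand
$$\prod_{j=0}^k\frac1{1+x/\xi_j}=\sum_{j=0}^k\frac{g_j}{1+x/\xi_j},\qquad g_j=\prod_{i\ne j}\Big(1-\frac{\xi_j}{\xi_i}\Big)^{-1}.$$
Then $\sum_jg_j=1$ and $g_0>0$. For $j\ge1$,
$$|g_j|=\frac{\theta}{j^2-\theta}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac{4\theta}{j^2},$$
so $\sum_{j\ge1}|g_j|\le7\theta$. With $B'=B/(1+7\theta)$, define
$$\omega_j^1=B'(g_j)_+,\qquad\omega_j^0=B'(-g_j)_+,\qquad\psi_h(x)=\sum_{j=0}^k\frac{\omega^h_j}{1+x/\xi_j}\quad(h=0,1).$$
The preceding bounds give
$$\psi_0(0)\le7\theta B,\qquad B'\le\psi_1(0)\le B,\qquad\sum_j\xi_j\omega_j^h\le\frac{5B\theta}{k}. \tag{14}$$
Since every $\xi_j$ is at most $x_0$, the product formula gives
$$0\le\psi_1(x)-\psi_0(x)\le B2^{-k}\le Bn^{-2}\qquad(x\ge x_0). \tag{15}$$

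**Step 3: the priors.** Fix $h$ and write $\omega_j=\omega_j^h$. Let $r=C(k+1)$, and let $V\in\mathbb R^{D\times r}$ have columns $v_{jc}$ for $0\le j\le k$ and $1\le c\le C$. Let $\Xi$ be the $r\times r$ diagonal matrix with entry $\xi_j$ at index $(j,c)$. Let $\Lambda\in\mathbb R^{r\times C}$ have $\sqrt{\xi_j\omega_j}\,e_c^T$ as its row $(j,c)$. Set
$$\Gamma=(I+V\Xi^{-1}V^T)^{-1},\qquad U=\Gamma V\Xi^{-1}\Lambda=V(\Xi+V^TV)^{-1}\Lambda.$$
The Woodbury identity gives
$$U^T\Gamma^{-1}U=\psi_h(0)I-\Lambda^T(\Xi+V^TV)^{-1}\Lambda\preceq BI, \tag{16}$$
so every $V$ defines a PTM in $\mathcal G(B)$. Under $\pi_h$, let $V$ have density proportional to
$$(\det\Gamma)^{(m+C)/2}\exp\Big\{-\frac D2\|V\|_F^2-\frac n2\operatorname{tr}\Lambda^T(\Xi+V^TV)^{-1}\Lambda\Big\}.$$
This function is positive and at most $e^{-D\|V\|_F^2/2}$, so it can be normalized.

The density of $Z$ given $V$ is proportional to
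$$(\det\Gamma)^{-(m+C)/2}\exp\Big\{-\frac12\operatorname{tr}Z\Gamma^{-1}Z^T+\sqrt n\sum_{c=1}^Ce_c^TZ\Gamma^{-1}Ue_c-\frac n2\operatorname{tr}U^T\Gamma^{-1}U\Big\}.$$
Multiply the two expressions and use (16). The determinants and the terms containing $(\Xi+V^TV)^{-1}$ cancel. The joint density of $(V,Z)$ is proportional to
$$\exp\Big\{-\frac12\|Z\|_F^2-\frac D2\sum_{j,c}\|v_{jc}\|^2-\sum_{j,c}\frac{\|Zv_{jc}-\sqrt{n\xi_j\omega_j}\,e_c\|^2}{2\xi_j}\Big\}. \tag{17}$$

**Step 4: indistinguishability.** Let $W=ZZ^T/D$. The integral of (17) over $v_{jc}$ contributes a constant multiple of the $\mathcal N(0,\xi_jI+W)$ density at $\sqrt{n\xi_j\omega_j}\,e_c$. So the density of $Z$ under $\pi_h$ is proportional to
$$e^{-\|Z\|_F^2/2}\prod_{j=0}^k\det(\xi_jI+W)^{-C/2}\cdot\exp\Big\{-\frac n2\sum_{c=1}^Ce_c^T\psi_h(W)e_c\Big\}. \tag{18}$$

Let $\mathcal E$ be the event $W\succeq x_0I$. Given $V$, choose a subspace of dimension $D-r$ orthogonal to its columns. On this subspace $\Gamma$ is the identity and the means vanish, so the restriction of $Z$ is standard Gaussian. By (G2), $\mathcal E$ has probability $1-o(1)$ under both priors.

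On $\mathcal E$, inequality (15) shows that the ratio of (18) for $h=1$ to (18) for $h=0$ lies in $[e^{-CB/(2n)},1]$. The two laws conditioned on $\mathcal E$ thus have total variation distance $O(1/n)$. This proves part 1.

**Step 5: the size of $V$.** By (17), the columns $v_{jc}$ are independent Gaussian vectors given $Z$. Their means and covariances are
$$\sqrt{n\xi_j\omega_j}\,Z^T(D\xi_jI+ZZ^T)^{-1}e_c\qquad\text{and}\qquad(DI+Z^TZ/\xi_j)^{-1}\preceq I/D.$$
On $\mathcal E$, the squared norms of the means sum to at most $Cn\sum_j\xi_j\omega_j/(Dx_0)$, which is $o(1)$ by (14).

Adding independent centered Gaussian noise raises every covariance to $I/D$. By Jensen's inequality and (G1), the centered part of $V$ therefore has expected operator norm at most $2$. Markov's inequality gives $\|V\|^2\le1/\theta$ with probability $1-o(1)$.

The projections of the columns onto $\ker Z$ are independent, centered, and have covariance $I/D$ on that space. Its dimension is $D-m-C$, and $(D-m-C)/D\to\eta/(1+\eta)>x_0$. By (G2), $V^TV\succeq x_0I$ with probability $1-o(1)$.

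**Step 6: the scores.** Under $\pi_0$, equations (14) and (16) give $H(s)\preceq7\theta BI$ for all $s$. Hence $0\le\sup_s\Phi_c(s)\le\frac12\log(1+7\theta B)=o(1)$.

Under $\pi_1$, work on the events of Step 5. Equations (14) and (16) give $U^T\Gamma^{-1}U\succeq(B-o(1))I$. The definition of $\Gamma$ gives $\frac12\theta\xi_0I\preceq\Gamma\preceq I$. Take $s=\theta^2\xi_0=(\log n)^{-2-o(1)}$. Then
$$H(s)\succeq\frac{U^T\Gamma^{-1}U}{1+2\theta}\succeq(B-o(1))I,\qquad\frac{J(s)}{2n}\le\frac{D\log(1+1/s)}{2n}=(1+\eta)a+o(1).$$
So $\Phi_c(s)\ge\Delta-(1+\eta)a-o(1)$ for every $c$. Proposition 4 is uniform over $\mathcal G(B)$, so it applies conditionally on $V$ under both priors. This proves part 2. ∎

## Appendix G. Proofs of Theorems 1 and 2

**Theorem 1, part 1.** Choose $\eta$ so small that $\frac12(\Delta-(1-5\eta)a)_+<\varepsilon$. Run Algorithm 1, return $(L^-+L^+)/2$, and apply Proposition 6.

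**Theorem 1, part 2.** Choose $\eta$ so that $g=\Delta-(1+\eta)a>2\varepsilon$. Test $\pi_0$ against $\pi_1$ by comparing the estimate with $L_0+g/2$. By part 2 of Proposition 7, the test is correct whenever the estimate has error at most $\varepsilon$, except with probability $o(1)$. By part 1, the two error probabilities of the test sum to at least $1-o(1)$. So under one of the priors the estimate errs by more than $\varepsilon$ with probability at least $\frac12-o(1)$. The same then holds for some PTM in its support.

**Theorem 2, part 1.** Choose $\eta$ so that $(\Delta-(1-5\eta)a)_+<\varepsilon$. Run Algorithm 1 on every PTM and select the one with the largest $L^-$. By Proposition 6 and a union bound, with probability $1-o(1)$ its LogME is within $(\Delta-(1-5\eta)a)_++o(1)$ of the largest.

**Theorem 2, part 2.** Choose $a<\Delta-\varepsilon$ so close to $\Delta-\varepsilon$ that $\lfloor b/a\rfloor=\lfloor b/(\Delta-\varepsilon)\rfloor$. Then choose $\eta$ with $\Delta-(1+\eta)a>\varepsilon$, and take $m,\pi_0,\pi_1$ from Proposition 7.

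Under $\mathbb P_0$, draw all $M$ PTMs and their features independently using $\pi_0$. Under $\mathbb P_j$, use $\pi_1$ for PTM $j$ instead. With $\mathbb P_j$-probability $1-o(1)$, PTM $j$ is the only $\varepsilon$-best model.

Let $\mathcal A_j$ be the event that the algorithm selects PTM $j$ or requests more than $m$ forward passes through it. This event can be decided with at most $m$ passes through PTM $j$: simulate the other PTMs and stop at the first excess request. Proposition 7 therefore gives $\mathbb P_j(\mathcal A_j)\le\mathbb P_0(\mathcal A_j)+o(1)$.

In any run, one PTM is selected and at most $\lfloor b/a\rfloor$ PTMs receive more than $m$ passes. Hence
$$\frac1M\sum_{j=1}^M\mathbb P_j(\text{success})\le\frac1M\sum_{j=1}^M\mathbb P_0(\mathcal A_j)+o(1)\le\frac{1+\lfloor b/a\rfloor}{M}+o(1).$$
Some hub has success probability at most this average. ∎
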